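\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{example}[proposition]{Example}
\DeclareMathOperator{\diam}{diam}

\title{Connected Edge Exchangeable Graphs:\\ Hubs, Diameter and Growth Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample $n$ independent edges from a fixed probability measure on pairs of natural numbers and merge parallel edges. Eriksson characterized the measures for which the resulting graphs are eventually forever connected. We prove sharp almost sure limits on what such graphs can look like. They cannot grow quickly without hubs: we find the best possible bound on the number of edges in terms of $n$ and the maximum degree. For degrees at most a constant $D\ge3$ it is $o\big(\exp(\sqrt{2\log(D-1)\log n})/\sqrt{\log n}\big)$. Their diameter is at most $(2+o(1))\log n/\log\log n$, and this is attained. We also determine, without assuming connectedness, all possible joint growth exponents of the vertex count, edge count, maximum degree and component count when the vertex exponent $\alpha$ lies in $(0,1)$. When these exponents exist, eventual forever connectedness forces a degree exponent of at least $\alpha^2$ and an edge exponent of at most $\alpha(2-\alpha)/(1+\alpha-\alpha^2)$.
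\end{abstract}

\section{Introduction}
\subsection{Model}

Let $\mu$ be a fixed probability measure on the set $\mathbb N_2$ of two-element subsets of $\mathbb N$, and let $e_1,e_2,\ldots$ be independent with law $\mu$.

\begin{definition}
Let $E_n:=\{e_1,\ldots,e_n\}$, regarded as a set, let $V_n:=e_1\cup\cdots\cup e_n$, and let $G_n:=(V_n,E_n)$. We write $\Delta_n$ for the maximum degree of the simple graph $G_n$ and $K_n$ for its number of components.
\end{definition}

Thus $n$ counts samples and $|E_n|$ counts distinct edges. In the terminology of \cite{Eriksson}, a property holds \textbf{eventually forever} if it holds for all sufficiently large $n$. We say that $\mu$ is in the \textbf{connected regime} if $G_n$ is almost surely eventually forever connected.

\subsection{Contributions}

Our main result is that connected growth needs hubs. For $b\ge2$ define
\begin{equation}\label{eq:Phi}
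\Phi(n,b):=\min_{L\in\{1,2,\ldots\}}\ \frac1L\,n^{1/L}\,b^{(L-1)/2}.
\end{equation}
We show that every $\mu$ in the connected regime satisfies
\[
|E_n|=o\big(\Phi(n,\max(\Delta_n-1,2))\big)\qquad\text{almost surely.}
\]
This cannot be improved in any range of degrees. For every nondecreasing degree bound we construct trees for which the factor $o(1)$ decays, along a subsequence, as slowly as desired. A few exceptional hubs do not suffice for fast growth either: in the connected regime, uniformly integrable degrees force $|V_n|\le\exp(O(\sqrt{\log n}))$.

Second, in the connected regime the diameter of $G_n$ is almost surely at most $(2+o(1))\log n/\log\log n$, and the constant $2$ is attained.

Third, for $0<\alpha<1$ we determine exactly which quadruples $(\alpha,\beta,\delta,\kappa)$ occur as the almost sure polynomial growth exponents of $(|V_n|,|E_n|,\Delta_n,K_n)$. This gives the best lower bound on the component exponent in terms of the other three. It also shows that connectedness limits the number of edges from above. For example, if $|V_n|=n^{1/2+o(1)}$ and the other exponents exist, then the connected regime requires $\Delta_n\ge n^{1/4-o(1)}$ and $|E_n|\le n^{3/5+o(1)}$. Both bounds can fail outside that regime.

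As a short complement, we show that the essentially complete examples of \cite{Eriksson} approach the fastest vertex growth that eventual forever essential completeness allows.

\subsection{Structure}

Section \ref{sec:prelim} turns the connectedness criterion of \cite{Eriksson} into two statements about sample paths and collects some urn estimates. Sections \ref{sec:hubs}, \ref{sec:diam} and \ref{sec:exp} treat hubs, the diameter and growth exponents. Each proves a bound and then constructs measures that match it. Section \ref{sec:complete} treats essential completeness.

\subsection{Motivation}

Edge exchangeable models were proposed as a way to combine exchangeability with sparsity \cite{CCB,CD}. Eriksson \cite{Eriksson} showed that the sparse model $\mu_{ij}\propto(ij)^{-\gamma}$ is in the connected regime exactly when $\gamma>2$. This example is read there as evidence that connectedness fits well with sparsity, and that it is a mild hypothesis for that paper's central limit theorem for $|V_n|$ \cite[Remarks 11 and 15]{Eriksson}.

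We ask how far this reading extends. In one respect the regime is larger than the example suggests: it allows every vertex exponent in $(0,1)$, even with a polynomially growing average degree. In another respect it is restrictive. No measure in it combines polynomial vertex growth with bounded degrees, or with degree tails uniformly dominated by a power law of exponent greater than $2$. A theorem that assumes the connected regime therefore says nothing about networks of these kinds.

\subsection{Related Work}

\subsubsection{Previous Work on Edge Exchangeable Models}
The models are due to Crane and Dempsey \cite{CD} and to Cai, Campbell and Broderick \cite{CCB}, who established sparsity for particular families. Janson \cite{Janson} studied the vertex and edge counts for general $\mu$ and gave examples ranging from dense to extremely sparse. These works allow random $\mu$, and \cite{CD,Janson} also allow vertices that occur in only one sample. We use the narrower setting of \cite{Eriksson}.

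The closest earlier work is \cite{Eriksson}. We use its connectedness criterion, its completeness criterion, and its device of counting the edges that bring two new vertices. Those criteria decide whether a given measure has the property in question. Our results concern the extremal behaviour over all measures that pass the test. We know of no earlier bounds of this kind.

\subsubsection{Comparisons to other Models}
The distinct edges of $G_n$ are the occupied urns of an infinite urn scheme, and the urn estimates below are standard \cite{Karlin,GHP}. Keeping only the edges that bring a new vertex gives a spanning forest. For a uniformly ordered finite graph this is the forest building process studied by Berikkyzy et al.\ \cite{forest}. The same forest, with unequal edge probabilities, is the main object in Sections \ref{sec:hubs} and \ref{sec:diam}.

Hubs and a diameter of order $\log n/\log\log n$ are familiar from preferential attachment \cite{BR}. There they come from a specific growth rule. Our bounds hold for every measure in the connected regime.

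\section{Preliminaries and Notation}\label{sec:prelim}

Write $\mu_e:=\mu(\{e\})$. The \textbf{support} of $\mu$ is the graph formed by the edges with $\mu_e>0$. Sums over vertices or edges run over the support, and in constructions we allow any countable vertex set. Logarithms are natural. For a vertex $v$ and an edge $e=\{u,v\}$ put
\[
M_v:=\sum_{f\ni v}\mu_f,\qquad M_e:=M_u+M_v-\mu_e .
\]

\begin{theorem}[{\cite[Theorem 9]{Eriksson}}]\label{thm:E}
If the support is connected and $\sum_e\mu_e/M_e<\infty$, then $G_n$ is eventually forever connected with probability one. Otherwise this has probability zero.
\end{theorem}

Let $w_v:=1/M_v\ge1$, which is the mean waiting time for $v$. For $e=\{u,v\}$ let $w_e:=\min(w_u,w_v)$. Since $1/M_e\le w_e\le2/M_e$, the series in Theorem \ref{thm:E} converges if and only if
\[
S:=\sum_e\mu_ew_e<\infty .
\]

\begin{definition}
The \textbf{parent} $\pi(v)$ of a vertex $v$ is the other endpoint of the first sampled edge that contains $v$.
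\end{definition}

If $v\in V_n$, then $\{v,\pi(v)\}\in E_n$.

\begin{lemma}\label{lem:path}
If $S<\infty$, then the following hold almost surely.
\begin{enumerate}
\item[(i)] $T_n:=\sum_{e\in E_n}w_e=o(n)$.
\item[(ii)] For every $\epsilon\in(0,1)$ there is a finite nonempty set $F$ of vertices with
\[
\sum_{v\notin F}\frac{w_{\pi(v)}}{w_v}\le\epsilon .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For a finite set $A$ of edges,
\[
T_n\le\sum_{e\in A}w_e+\sum_{k\le n}w_{e_k}1_{e_k\notin A}.
\]
The strong law of large numbers gives $\limsup T_n/n\le\sum_{e\notin A}\mu_ew_e$. Letting $A$ increase to the set of all edges proves (i).

Next, $P(\pi(v)=u)=\mu_{\{u,v\}}w_v$, so
\[
\mathbb E\sum_v\min\Big(1,\frac{w_{\pi(v)}}{w_v}\Big)=\sum_v\sum_u\mu_{\{u,v\}}\min(w_v,w_u)=2S .
\]
The random series is therefore almost surely finite. Choose $F$ so that its terms outside $F$ sum to at most $\epsilon$. These terms are less than $1$, so the truncation does not affect them.
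\end{proof}

In the next two lemmas, $n$ balls are thrown independently into urns according to a fixed distribution.

\begin{lemma}\label{lem:urn}
Let $0<c\le1$, and suppose that $N$ given urns each have probability at least $c/n$. With probability at least $1-8/(cN)$, at least $cN/4$ of them are occupied.
\end{lemma}
\begin{proof}
The number $Z$ of occupied urns among them has $\mathbb EZ\ge(1-\exp(-c))N\ge cN/2$. The occupation indicators have nonpositive covariances, because $(1-p-q)^n\le(1-p)^n(1-q)^n$. Hence the variance of $Z$ is at most $\mathbb EZ$, and Chebyshev's inequality gives $P(Z<\mathbb EZ/2)\le4/\mathbb EZ$.
\end{proof}

\begin{lemma}\label{lem:dyadic}
Let $Z_n\ge0$ be a nondecreasing sequence of random variables.
\begin{enumerate}
\item[(i)] If $a\ge0$ and $\mathbb EZ_n\le n^{a+o(1)}$, then $Z_n\le n^{a+o(1)}$ almost surely.
\item[(ii)] Suppose that $Z_n$ counts the occupied urns in a fixed family. If, for some $a,c>0$, at least $n^{a-o(1)}$ urns of the family have probability at least $c/n$, then $Z_n\ge n^{a-o(1)}$ almost surely.
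\end{enumerate}
In particular, if $0<a<1$ and the family has probabilities $ck^{-1/a}$, $k\ge k_0$, then $Z_n=n^{a+o(1)}$ almost surely.
\end{lemma}
\begin{proof}
Along powers of two, use the Borel--Cantelli lemma together with Markov's inequality for (i) and Lemma \ref{lem:urn} for (ii). Monotonicity extends the bounds to all $n$. For the last claim, note that $\sum_k\min(1,cnk^{-1/a})=O(n^a)$.
\end{proof}

\begin{lemma}\label{lem:heavy}
Let $\nu(n):=|\{v:w_v\le n\}|$. If the support is infinite, then almost surely $|V_n|\ge\nu(n)/16$ for all large $n$.
\end{lemma}
\begin{proof}
Selecting a uniformly random endpoint of each sample gives an urn scheme with probabilities $M_v/2$. Let $n_k$ be the least integer with $\nu(n_k)\ge2^k$. By Lemma \ref{lem:urn} with $c=1/2$ and the Borel--Cantelli lemma, $|V_{n_k}|\ge2^k/8$ for all large $k$. If $2^k\le\nu(n)<2^{k+1}$, then $n\ge n_k$, and the claim follows.
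\end{proof}

\section{Hubs}\label{sec:hubs}

By Lemma \ref{lem:path}(ii), in a generation of $N$ vertices the waiting time of a typical child exceeds that of its parent by a factor of order at least $N$. Small degrees force many large generations, and these factors multiply. The following lemma carries out the multiplication.

\begin{lemma}\label{lem:integral}
Let $b\ge2$ and $m,\omega,\epsilon>0$. Suppose that $W:(0,m]\to[\omega,\infty)$ is nondecreasing and satisfies
\[
b\int_0^mW(t)\,dt\le\epsilon\omega n,\qquad\int_0^m\frac{W(t/b)}{W(t)}\,dt\le4\epsilon .
\]
Then $bm\le10\epsilon\,\Phi(n,b)$.
\end{lemma}
\begin{proof}
The intervals $J_k:=(m/(2b^k),m/b^k]$, $k\ge0$, are disjoint. Put
\[
g_k:=\exp\Big(\frac1{|J_k|}\int_{J_k}\log W(t)\,dt\Big),\qquad Q_k:=\int_{J_k}\frac{W(t/b)}{W(t)}\,dt,
\]
so that $\sum_kQ_k\le4\epsilon$. Since $J_{k+1}=J_k/b$, Jensen's inequality gives
\[
g_0\le\frac{2\epsilon\omega n}{bm},\qquad\frac{g_{k+1}}{g_k}\le\frac{Q_k}{|J_k|}=\frac{2b^{k+1}Q_k}{bm}.
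\]
For every $L\ge1$ it follows that
\[
\omega\le g_{L-1}\le\omega n\Big(\frac2{bm}\Big)^Lb^{L(L-1)/2}\;\epsilon\prod_{k=0}^{L-2}Q_k .
\]
The $L$ numbers $\epsilon,Q_0,\ldots,Q_{L-2}$ have sum at most $5\epsilon$, so their product is at most $(5\epsilon/L)^L$. Take $L$th roots and minimize over $L$.
\end{proof}

\begin{theorem}\label{thm:hubs}
If $\mu$ is in the connected regime, then almost surely
\[
|E_n|=o\big(\Phi(n,\max(\Delta_n-1,2))\big).
\]
\end{theorem}
\begin{proof}
Fix an outcome for which Lemma \ref{lem:path} holds, a number $\epsilon\in(0,1)$, and a corresponding set $F$. Let $a:=3|F|$, choose $p\ge1$ with $a2^{-p}\le\epsilon$, and put $\omega:=(\epsilon/a)^p$. None of these depends on $n$, so $T_n\le\epsilon\omega n$ for all large $n$. Fix such an $n$ and let $b:=\max(\Delta_n-1,2)$.

List the vertices of $V_n\setminus F$ as $u_1,\ldots,u_N$ in nondecreasing order of $w$. Define a nondecreasing function $W:(0,a+N]\to[\omega,\infty)$ by
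\[
W(t):=\begin{cases}(\max(t,\epsilon)/a)^p,&0<t\le a,\\ w_{u_i},&a+i-1<t\le a+i.\end{cases}
\]
We claim that if $f_1,\ldots,f_k$ are distinct edges of $G_n$ in nondecreasing order of $w$, then
\begin{equation}\label{eq:count}
\frac{a+k}b\le a+N\qquad\text{and}\qquad w_{f_k}\ge W\Big(\frac{a+k}b\Big).
\end{equation}
To see this, assign each edge of $G_n$ to an endpoint at which $w$ is smallest. A vertex of $F$ receives at most $b+1$ edges. A vertex $v\in V_n\setminus F$ receives at most $b$, because $w_{\pi(v)}<w_v$ and so $\{v,\pi(v)\}$ is assigned to $\pi(v)$. Let $i$ be the largest index such that $u_i$ receives one of $f_1,\ldots,f_k$, with $i=0$ if there is none. Then $w_{f_k}\ge W(a+i)$, where for $i=0$ we use $W(a)=1$. Since $b\ge2$,
\[
a+k\le3|F|+(b+1)|F|+bi\le b(a+i).
\]
This proves \eqref{eq:count}.

First apply \eqref{eq:count} to the initial segments of a sorted list of all edges of $G_n$. With $m:=|E_n|/b$ we obtain $m\le a+N$ and
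\[
b\int_0^mW(t)\,dt\le\sum_{k=1}^{|E_n|}W(k/b)\le T_n\le\epsilon\omega n .
\]

Next consider the edges $\{u_i,\pi(u_i)\}$. They are distinct, since $u_i$ is the endpoint with the strictly larger value of $w$. Let $q_1\le\cdots\le q_N$ be their values $w_{\pi(u_i)}$ in sorted order. The rearrangement inequality and \eqref{eq:count} give
\[
\epsilon\ge\sum_{i=1}^N\frac{w_{\pi(u_i)}}{w_{u_i}}\ge\sum_{i=1}^N\frac{q_i}{w_{u_i}}\ge\sum_{i=1}^N\frac{W((a+i)/b)}{W(a+i)}\ge\int_a^{a+N}\frac{W(t/b)}{W(t)}\,dt .
\]
On $(0,2\epsilon]$ the integrand is at most $1$, and on $[2\epsilon,a]$ it is at most $W(t/2)/W(t)=2^{-p}$. Its integral over $(0,a+N]$ is therefore at most $4\epsilon$.

Lemma \ref{lem:integral} now gives $|E_n|\le10\epsilon\,\Phi(n,b)$ for all large $n$, and $\epsilon$ was arbitrary.
\end{proof}

To evaluate $\Phi$ for fixed $b$, put $L_*:=\sqrt{2\log n/\log b}$ and $r:=L/L_*$. The logarithm of the $L$th term in \eqref{eq:Phi} equals
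\[
L_*\log b-\log L_*-\frac{\log b}2+\Big[\frac{L_*\log b}2\,\frac{(r-1)^2}r-\log r\Big].
\]
The bracket is bounded below uniformly in $r>0$ and $L_*\ge1$, and it tends to $0$ for $L=\lceil L_*\rceil$. Hence, with constants depending on $b$,
\begin{equation}\label{eq:fixedb}
\Phi(n,b)\asymp\frac{\exp(\sqrt{2\log b\,\log n})}{\sqrt{\log n}}\qquad(n\to\infty).
\end{equation}
In particular $\Phi(n,b)\ge\Phi(n,2)\to\infty$. We now show that Theorem \ref{thm:hubs} is optimal.

\begin{theorem}\label{thm:hubsharp}
Let $b_n\ge2$ be a nondecreasing sequence of integers and let $\eta_n>0$ tend to $0$. There are a measure $\mu$ in the connected regime and integers $n_1<n_2<\cdots$ such that, almost surely, for all large $j$,
\[
\Delta_{n_j}\le b_{n_j}+1\qquad\text{and}\qquad|E_{n_j}|\ge\eta_{n_j}\Phi(n_j,b_{n_j}).
\]
The support of $\mu$ is a tree with degrees at most $1+\sup_nb_n$.
\end{theorem}
\begin{proof}
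We first build a finite weighted tree $\mathcal T(s,n,b)$, for $s\in(0,1)$ and integers $n\ge1$, $b\ge2$ such that
\[
N:=\lfloor s^2\Phi(n,b)/2\rfloor\ge2 .
\]
Let $h:=\lceil\log N/\log b\rceil$. For $0\le k\le h$, level $k$ consists of $N_k:=\lceil N/b^k\rceil$ vertices, so $N_h=1$. For $k<h$, join each vertex of level $k$ to one vertex of level $k+1$, using each of the latter at most $b$ times. This is possible since $N_k\le bN_{k+1}$. Attach one more edge, the \emph{stem}, to the vertex of level $h$. All degrees are at most $b+1$.

Give the stem mass $\lambda_h:=s$, and give each edge from level $k$ to level $k+1$ mass
\[
\lambda_k:=\frac{s}{hN_k}\,\lambda_{k+1}.
\]
Such an edge meets an edge of mass $\lambda_{k+1}$. Hence, in any measure containing this tree, the edges other than the stem contribute at most $\sum_{k<h}N_k\lambda_k/\lambda_{k+1}=s$ to $S$. Their total mass is also at most $s$. Since $N_k\le2N/b^k$ for $k<h$,
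\begin{equation}\label{eq:leaf}
\lambda_0\ge s\Big(\frac{s}{2hN}\Big)^hb^{h(h-1)/2}\ge\frac sn\Big(\frac{s\,\Phi(n,b)}{2N}\Big)^h\ge\frac{s^{1-h}}n\ge\frac1n .
\end{equation}
The second inequality uses $L=h$ in \eqref{eq:Phi}.

We now place disjoint trees of this kind along an infinite path $z_0,z_1,\ldots$. Start with $s_1:=1/8$ and $n_0:=0$. Given $s_j$, choose $n_j>n_{j-1}$ so large that the number $N$ belonging to $(s_j,n_j,b_{n_j})$ satisfies
\[
N\ge\max\big(2^j,\,4\eta_{n_j}\Phi(n_j,b_{n_j})\big).
\]
This is possible because $\eta_n\to0$ and $\Phi(n,b_n)\to\infty$. Stage $j$ consists of $\mathcal T(s_j,n_j,b_{n_j})$, with the free end of its stem at $z_j$, and of the edge $\{z_j,z_{j+1}\}$ with mass $s_j$. Then set $s_{j+1}:=2^{-j}s_j/n_j$.

Stage $j$ has mass at most $3s_j$, so all stages together have mass at most $6s_1=3/4$. Give the remaining mass $s_0\ge1/4$ to $\{z_0,z_1\}$. The support is a tree with the stated degree bound, and
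\[
S\le1+\sum_{j\ge1}\Big(s_j+\frac{2s_j}{s_{j-1}}\Big)<\infty .
\]
By Theorem \ref{thm:E}, $\mu$ is in the connected regime.

The probability that $G_{n_j}$ contains an edge from a stage after $j$ is at most $6n_js_{j+1}\le2^{-j}$. If it contains none, then $\Delta_{n_j}\le b_{n_j}+1$. By \eqref{eq:leaf} and Lemma \ref{lem:urn}, with probability at least $1-8\cdot2^{-j}$ it contains at least $N/4$ edges of stage $j$. The Borel--Cantelli lemma finishes the proof.
\end{proof}

\begin{corollary}\label{cor:bounded}
If $\mu$ is in the connected regime and its support has degrees at most an integer $D\ge3$, then almost surely
\[
|V_n|=o\left(\frac{\exp(\sqrt{2\log(D-1)\log n})}{\sqrt{\log n}}\right).
\]
No deterministic bound of smaller order holds for all such $\mu$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:hubs} and \ref{thm:hubsharp} with \eqref{eq:fixedb}. We have $|V_n|\le2|E_n|$ in general, and $|V_n|\ge|E_n|$ for forests.
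\end{proof}

By contrast, the path with $\mu_{\{k,k+1\}}\propto k^{-1/\alpha}$, $0<\alpha<1$, has connected support, degrees at most $2$, and $|V_n|=n^{\alpha+o(1)}$.

A single vertex can make $\Delta_n$ large. The next result shows that faster growth requires large degrees to account for a substantial number of edges.

\begin{definition}
A realization of $(G_n)$ has \textbf{uniformly integrable degrees} if
\[
\lim_{D\to\infty}\limsup_{n\to\infty}\frac1{|V_n|}\sum_{v\in V_n}\deg_{G_n}(v)\,1_{\deg_{G_n}(v)>D}=0 .
\]
\end{definition}

This holds, for instance, if there are $C<\infty$ and $\tau>2$ such that, for all $d$ and $n$, the proportion of vertices of $G_n$ with degree at least $d$ is at most $Cd^{1-\tau}$.

\begin{proposition}
Let $\mu$ be in the connected regime. Almost surely on the event that the degrees are uniformly integrable, $\log|V_n|=O(\sqrt{\log n})$.
\end{proposition}
\begin{proof}
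We may assume that the support is infinite. Fix an outcome in the event for which Lemmas \ref{lem:path} and \ref{lem:heavy} hold. Choose $D\ge1$ so that, for large $n$, at most $|V_n|/8$ edges touch a vertex of degree greater than $D$.

Put $m(n):=\lfloor n/|V_n|\rfloor$. This tends to infinity, since $|V_n|\le2T_n=o(n)$. At most $T_n/m(n)=o(|V_n|)$ edges of $G_n$ have $w_e>m(n)$. As $|E_n|\ge|V_n|/2$, for large $n$ at least $|V_n|/4$ edges have an endpoint $v$ with $w_v\le m(n)$ and degree at most $D$. Thus $\nu(m(n))\ge|V_n|/(4D)$. By Lemma \ref{lem:heavy} there is $n_0$ such that, with $C:=64D$,
\[
m(n)\ge1\quad\text{and}\quad|V_{m(n)}|\ge|V_n|/C\qquad\text{for }n\ge n_0 .
\]
Iterate the map $m$ starting from $n$. As long as $|V_n|/C^k>|V_{n_0}|$, the graph at the $k$th iterate has at least $|V_n|/C^k$ vertices. That iterate therefore exceeds $n_0$, and the next one is smaller by a factor of at least $|V_n|/C^k$. Summing over these $k$,
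\[
\log n\ge\sum_k\log\frac{|V_n|}{C^k}=(1+o(1))\frac{(\log|V_n|)^2}{2\log C}.\qedhere
\]
\end{proof}

Corollary \ref{cor:bounded} shows that the order $\sqrt{\log n}$ cannot be lowered.

\section{Diameter}\label{sec:diam}

We now apply Lemma \ref{lem:path} along a single line of ancestors.

\begin{theorem}
If $\mu$ is in the connected regime, then almost surely
\[
\diam(G_n)\le(2+o(1))\frac{\log n}{\log\log n}.
\]
There is a $\mu$ in the connected regime for which equality holds almost surely.
\end{theorem}
\begin{proof}
Take $F$ from Lemma \ref{lem:path} with $\epsilon=1/2$, and let $n$ be so large that $T_n\le n$. Given $v_0\in V_n\setminus F$, put $v_{k+1}:=\pi(v_k)$ until the first index $d$ with $v_d\in F$. Each step at least halves $w$, and $w\ge1$, so $d$ is finite and $v_0,\ldots,v_d$ is a path in $G_n$. Moreover $w_{v_1}=w_{\{v_0,v_1\}}\le T_n\le n$. If $d\ge2$, the inequality of arithmetic and geometric means gives
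\[
\frac1n\le\frac{w_{v_d}}{w_{v_1}}=\prod_{k=1}^{d-1}\frac{w_{\pi(v_k)}}{w_{v_k}}\le\Big(\frac1{d-1}\Big)^{d-1}.
\]
So every vertex is within distance $(1+o(1))\log n/\log\log n$ of $F$. From some time on, $G_n$ is connected and contains $F$, and distances between vertices of $F$ cannot increase afterwards. This proves the upper bound.

For the example, let the support be the path on $\mathbb Z$. For $k\ge1$, give both $\{k-1,k\}$ and $\{-k,-k+1\}$ mass proportional to
\[
q_k:=\prod_{j=1}^k\frac1{j\log^2(j+1)}.
\]
Since $\sum_kq_{k+1}/q_k<\infty$, we have $S<\infty$. Also $\log(1/q_k)\sim k\log k$. Fix $\epsilon\in(0,1)$ and let $k:=\lfloor(1-\epsilon)\log n/\log\log n\rfloor$. For large $n$, each edge between $-k$ and $k$ has mass at least $n^{-1+\epsilon/2}$. The probability that one of them is missing from $G_n$ is at most $2k\exp(-n^{\epsilon/2})$, which is summable in $n$. Hence $\diam(G_n)\ge2k$ eventually forever.
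\end{proof}

\section{Growth Exponents}\label{sec:exp}

The extremal trees of Section \ref{sec:hubs} grow in bursts. Steady polynomial growth imposes further constraints, which we now determine for all measures, connected or not.

\begin{definition}
The measure $\mu$ has \textbf{exponents} $(\alpha,\beta,\delta,\kappa)$ if almost surely
\[
|V_n|=n^{\alpha+o(1)},\quad|E_n|=n^{\beta+o(1)},\quad\Delta_n=n^{\delta+o(1)},\quad K_n=n^{\kappa+o(1)}.
\]
\end{definition}

\begin{lemma}\label{lem:tails}
Suppose that $\mu$ has exponents $(\alpha,\beta,\delta,\kappa)$ with $0<\alpha<1$. Relabel the vertices of the support so that $M_1\ge M_2\ge\cdots$. Then, as $i\to\infty$,
\begin{align*}
\mu\{e:\max e>i\}&\le i^{-(1-\alpha)/\alpha+o(1)},\\
\mu\{e:\min e>i\}&\le i^{-(1-\kappa)/\alpha+o(1)}.
\end{align*}
\end{lemma}
\begin{proof}
Lemma \ref{lem:heavy} gives $\nu(n)\le n^{\alpha+o(1)}$. Since $i\le\nu(\lceil w_i\rceil)$, we get $M_i\le i^{-1/\alpha+o(1)}$. Summing this bound over the vertices beyond $i$ gives the first claim.

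For the second, let $A_n:=\{e:M_e\le1/(8n)\}$ and $m_n:=n\mu(A_n)$. Let $Y$ count the indices $k\le n$ with $e_k\in A_n$. Let $Y'$ count those among them for which $e_k$ meets some $e_l$ with $l\le n$ and $l\ne k$. The remaining indices give distinct isolated edges, so $K_n\ge Y-Y'$.

The variable $Y$ is binomial with mean $m_n$, and $\mathbb EY'\le m_n/8$. If $m_n\ge16$, then
\[
P(Y<m_n/2)\le1/4\qquad\text{and}\qquad P(Y'>m_n/4)\le1/2,
\]
so $P(K_n\ge m_n/4)\ge1/4$. It follows that $m_n\le n^{\kappa+o(1)}$, that is, $\mu(A_n)\le n^{-(1-\kappa)+o(1)}$.

An edge with $\min e>i$ has $M_e\le2M_i$, so it lies in $A_n$ for $n=\lfloor w_i/16\rfloor\ge i^{1/\alpha-o(1)}$. Since $\kappa\le\alpha<1$, the second claim follows.
\end{proof}

\begin{theorem}\label{thm:exp}
Let $0<\alpha<1$. There is a measure with exponents $(\alpha,\beta,\delta,\kappa)$ if and only if $\delta,\kappa\in[0,\alpha]$, $\beta\in[\alpha,1)$ and
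\begin{equation}\label{eq:region}
\beta\le\frac{\alpha(1-\beta)}{1-\kappa}+\min\Big(\delta,\ \frac{\alpha(1-\beta)}{1-\alpha}\Big).
\end{equation}
If in addition $\kappa=0$, the measure can be chosen in the connected regime.
\end{theorem}
\begin{proof}
Write
\[
x:=\frac{\alpha(1-\beta)}{1-\kappa},\qquad y:=\frac{\alpha(1-\beta)}{1-\alpha}.
\]

\emph{Necessity.} We have $1\le\Delta_n,K_n\le|V_n|\le2|E_n|\le2n$, so $\delta,\kappa\in[0,\alpha]$ and $\beta\in[\alpha,1]$. Label the vertices as in Lemma \ref{lem:tails}, fix $\epsilon>0$, and put $i:=\lceil n^{x+\epsilon}\rceil$ and $j:=\lceil n^{y+\epsilon}\rceil$. By that lemma, the expected number of $k\le n$ with $\min e_k>i$ or $\max e_k>j$ is $O(n^{\beta-\epsilon'})$ for some $\epsilon'>0$. With probability tending to one, these samples account for fewer than half of the edges of $G_n$. There are at most $i\min(\Delta_n,j)$ other edges. Thus
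\[
\beta\le x+\epsilon+\min(\delta,y+\epsilon).
\]
Letting $\epsilon\to0$ gives \eqref{eq:region}, which also excludes $\beta=1$.

\emph{Construction.} Assume the conditions. Then $0<x\le y\le\alpha\le\beta$ and $\beta-x\le\min(\delta,y)$. Put
\[
\theta:=\frac xy=\frac{1-\alpha}{1-\kappa}\in(0,1],\qquad\lambda:=\frac{\beta-y}y\in[0,\theta],\qquad g:=1+\lambda-\theta\ge\lambda .
\]
Direct calculation gives
\begin{equation}\label{eq:ident}
\frac1\alpha+\lambda=\frac1y,\qquad y(1+\lambda)=\beta,\qquad gy=\beta-x .
\end{equation}
For $j\ge2$ let
\[
\ell_j:=(1+\log j)^2,\qquad p_j:=\lceil j^\theta/\ell_j\rceil,\qquad D_j:=\lceil j^\lambda/\ell_j\rceil .
\]
Since $\ell_j\ge2$, we have $1\le D_j\le p_j<j$, $D_j\le j^\lambda$ and $p_j\le j^\theta$. The measure has up to three parts, with a common normalizing constant $c$.
\begin{itemize}
\item The \emph{main part} consists of the blocks $C_j:=\{\{i,j\}:p_j-D_j<i\le p_j\}$, $j\ge2$. The mass $cj^{-1/\alpha}$ is divided equally among the $D_j$ edges of $C_j$.
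\item If $\delta>0$, add a star with centre $1$ and new leaves, with edge masses $ck^{-1/\delta}$, $k\ge1$.
\item If $\kappa>0$, add a matching on new vertices, with edge masses $ck^{-1/\kappa}$, $k\ge1$.
\end{itemize}
By Lemma \ref{lem:dyadic}, the star and the matching, when present, contribute $n^{\delta+o(1)}$ and $n^{\kappa+o(1)}$ edges to $G_n$. Let $G_n'$ be the subgraph formed by the sampled edges of the main part. Because $\delta,\kappa\le\alpha\le\beta$ and $\beta-x\le\delta$, it suffices to show that almost surely $G_n'$ has $n^{\alpha+o(1)}$ vertices, $n^{\beta+o(1)}$ edges, maximum degree at most $n^{\beta-x+o(1)}$, and at most $n^{\kappa+o(1)}$ components.

\emph{Vertices.} Each block $C_j$ that is hit supplies the vertex $j$, and by Lemma \ref{lem:dyadic} there are $n^{\alpha+o(1)}$ such blocks. The expected number of vertices is at most
\[
n^\alpha+2n\sum_{j>n^\alpha}cj^{-1/\alpha}=O(n^\alpha),
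\]
so Lemma \ref{lem:dyadic}(i) gives the matching upper bound.

\emph{Edges.} By \eqref{eq:ident}, the blocks with $j\le n^y$ contain $n^{\beta+o(1)}$ edges, each of mass at least $cj^{-1/y}\ge c/n$. The expected number of samples in later blocks is $O(n^{1-y(1-\alpha)/\alpha})=O(n^\beta)$. Both parts of Lemma \ref{lem:dyadic} therefore apply with $a=\beta$.

\emph{Degrees.} Let $J$ be a power of two and consider the blocks with $J<j\le2J$. Their edges have mass $J^{-1/y+o(1)}$. If $\{i,j\}\in C_j$, then
\[
i-1<j^\theta/\ell_j<i+(2J)^\lambda .
\]
For large $J$, the function $t\mapsto t^\theta/(1+\log t)^2$ has positive derivative $J^{\theta-1+o(1)}$ throughout $[J,2J]$. So for each $i$ there are at most $J^{g+o(1)}$ such $j$. The block $C_i$ itself, if it is in this range, has at most $(2J)^\lambda$ edges. Hence every vertex lies in at most $J^{g+o(1)}$ edges of these blocks, uniformly in the vertex.

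Let $J_0$ be the largest power of two not exceeding $n^y$. The blocks with $j\le J_0$ contribute at most $n^{gy+o(1)}$ to any degree. The number of samples from later blocks that contain $i$ is binomial with mean
\[
m_i\le n\sum_{J\ge J_0}J^{g-1/y+o(1)}\le n^{gy+o(1)},
\]
uniformly in $i$. Here the sum is over powers of two, and we used $gy<1$. Also $\sum_im_i\le2n$. Fix $\epsilon>0$ and let $k:=\lceil n^{gy+\epsilon}\rceil$. For large $n$, the probability that one of these binomial variables reaches $k$ is at most
\[
\sum_i\frac{m_i^k}{k!}\le2n\,\frac{(\sup_im_i)^{k-1}}{(k-1)!}\le2n\,2^{1-k}.
\]
This is summable in $n$. As $gy=\beta-x$, the degree bound follows.

\emph{Components.} Following \cite{Eriksson}, let $B_n$ count the edges of $G_n'$ that brought two new vertices to the main part when they arrived. The sequence $B_n$ is nondecreasing and bounds the number of components of $G_n'$.

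The main part edges at vertex $i$ have total mass at least $c'i^{-1/\alpha}$ for a constant $c'>0$. Indeed, they include $C_i$ if $i\ge2$, and $C_2=\{\{1,2\}\}$ if $i=1$. An edge $e=\{i,j\}\in C_j$ is counted by $B_n$ only if it is sampled by time $n$ and is the first main part edge at $i$. This has probability at most $\mu_e\min(n,p_j^{1/\alpha}/c')$. Therefore
\[
\mathbb EB_n=O\Big(\sum_jj^{-1/\alpha}\min(n,j^{\theta/\alpha})\Big).
\]
Split the sum at $j=n^{\alpha/\theta}$. The tail is $O(n^{1-(1-\alpha)/\theta})=O(n^\kappa)$. Since $1+(\theta-1)/\alpha=\theta\kappa/\alpha$, the initial part is $O(n^\kappa\log n)$. Lemma \ref{lem:dyadic}(i) gives $B_n\le n^{\kappa+o(1)}$ almost surely.

\emph{The case $\kappa=0$.} There is no matching, and every vertex $j\ge2$ of the main part has a smaller neighbour, so the support is connected. The star contributes at most $1$ to $S$. Since now $\theta=1-\alpha$, the main part contributes at most a constant times
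\[
\sum_jj^{-1/\alpha}p_j^{1/\alpha}=O\Big(\sum_j\frac1{j\,\ell_j^{1/\alpha}}\Big)<\infty .
\]
By Theorem \ref{thm:E}, $\mu$ is in the connected regime.
\end{proof}

In the connected regime $K_n=1$ eventually forever. Setting $\kappa=0$ in \eqref{eq:region} gives the following.

\begin{corollary}
Let $0<\alpha<1$. A measure in the connected regime with exponents $(\alpha,\beta,\delta,0)$ exists if and only if
\[
\alpha\le\beta\le\frac{\alpha(2-\alpha)}{1+\alpha-\alpha^2}\qquad\text{and}\qquad\beta-\alpha(1-\beta)\le\delta\le\alpha .
\]
In particular, the smallest possible $\delta$ is $\alpha^2$.
\end{corollary}

\begin{example}
Take $\alpha=1/2$. The connected regime allows exactly the edge exponents $\beta\in[1/2,3/5]$. Each $\beta\in(3/5,2/3]$ is attained by some measure, and the smallest component exponent compatible with it is
\[
\kappa=\frac{5\beta-3}{4\beta-2}.
\]
Thus more edges force more components. At $\beta=2/3$ the number of components has the same exponent as the number of vertices.
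\end{example}

\section{Completeness}\label{sec:complete}

A graph is \textbf{essentially complete} \cite{Eriksson} if it is connected, has vertex set $\{1,\ldots,k+1\}$ for some $k$, and contains all edges within $\{1,\ldots,k\}$. For $k\ge2$ let $C_k:=\{e\in\mathbb N_2:\max e=k\}$. Let $\rho_k$ be the probability that some edge of $C_{k+1}$ is sampled before all edges of $C_k$ have been.

By \cite[Theorem 27 and the proof of Lemma 24]{Eriksson}, a measure with infinite support almost surely produces eventually forever essentially complete graphs if and only if its support is the complete graph on $\mathbb N$ and $\sum_k\rho_k<\infty$. The family $\mu_{ij}\propto(\max(i,j)!)^{-\gamma}$, which goes back to \cite{Janson}, passes this test exactly when $\gamma>2$ \cite[Example 28]{Eriksson}. No other choice of masses beats the growth rate at this threshold.

\begin{proposition}
If $G_n$ is almost surely eventually forever essentially complete, then almost surely
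\[
|V_n|\le\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}.
\]
The constant $1/2$ cannot be lowered.
\end{proposition}
\begin{proof}
We may assume that the support is infinite. Put $\Lambda_k:=\mu(C_k)$ and $x_k:=(k-1)\Lambda_{k+1}/\Lambda_k$. Some edge of $C_k$ has mass at most $\Lambda_k/(k-1)$, so $\rho_k\ge x_k/(1+x_k)$. Hence $X:=\sum_{k\ge2}x_k$ is finite, and
\[
\Lambda_{k+1}=\frac{\Lambda_2\,x_2\cdots x_k}{(k-1)!}\le\frac1{(k-1)!}\Big(\frac X{k-1}\Big)^{k-1}=\exp\big(-(2+o(1))k\log k\big).
\]
For $\epsilon>0$ and $k:=\lceil(1/2+\epsilon)\log n/\log\log n\rceil$ this gives
\[
P(|V_n|>k)\le n\sum_{j>k}\Lambda_j\le n^{-2\epsilon+o(1)}.
\]
The upper bound follows from the Borel--Cantelli lemma along powers of two and monotonicity.

Now take the family above with $\gamma>2$, and let $k:=\lfloor(1/\gamma-\epsilon)\log n/\log\log n\rfloor$ with $0<\epsilon<1/\gamma$. For large $n$, each of $C_2,\ldots,C_k$ has mass at least $n^{-1+\epsilon}$. Thus $P(|V_n|<k)\le k\exp(-n^\epsilon)$, and $|V_n|\ge k$ eventually forever. Let $\gamma\downarrow2$ and $\epsilon\downarrow0$.
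\end{proof}

\begin{thebibliography}{9}

\bibitem{Eriksson} E. Eriksson. Edge exchangeable graphs: connectedness, Gaussianity and completeness. arXiv:2501.09511.

\bibitem{CCB} D. Cai, T. Campbell and T. Broderick. Edge-exchangeable graphs and sparsity. \emph{Advances in Neural Information Processing Systems} 29 (2016).

\bibitem{CD} H. Crane and W. Dempsey. Edge exchangeable models for interaction networks. \emph{Journal of the American Statistical Association} 113 (2018), 1311--1326.

\bibitem{Janson} S. Janson. On edge exchangeable random graphs. \emph{Journal of Statistical Physics} 173 (2018), 448--484.

\bibitem{Karlin} S. Karlin. Central limit theorems for certain infinite urn schemes. \emph{Journal of Mathematics and Mechanics} 17 (1967), 373--401.

\bibitem{GHP} A. Gnedin, B. Hansen and J. Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probability Surveys} 4 (2007), 146--171.

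\bibitem{forest} Z. Berikkyzy, S. Butler, J. Cummings, K. Heysse, P. Horn, R. Luo and B. Moran. A forest building process on simple graphs. arXiv:1608.00335.

\bibitem{BR} B. Bollob\'as and O. Riordan. The diameter of a scale-free random graph. \emph{Combinatorica} 24 (2004), 5--34.

\end{thebibliography}
\end{document}
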